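# SUPERLINEAR CONVERGENCE AFTER poly(n, log L) EVALUATIONS FOR RANDOMLY PERTURBED MONOTONE LIPSCHITZ COMPLEMENTARITY PROBLEMS ON A BOUNDED BOX

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long one must wait for superlinear convergence in a monotone mixed complementarity problem. Let $F$ be monotone and $L$-Lipschitz on a box in $R^n$ with sides at most 1, and let the right-hand side be uniformly distributed in a unit cube. We give a randomized Newton-type method that needs an upper bound on $L$ and evaluates $F$ only at feasible points. With probability $1-\delta$, its error after $N$ evaluations is at most $(P/N)^{N/2}$ for all $N$, where $P$ is a fixed polynomial in $n$, $\log L$, $\log(1/\delta)$ and $\log N$. No differentiability, strong monotonicity, error bound or strict complementarity is assumed. Conversely, for $L\ge(100n)^2$ and $N\ge n\ln L$, no method can guarantee an error below $(n\ln L/N)^{N/2}$, up to a constant and a logarithmic factor inside the bracket, even if it uses derivatives. The main tool is a quantitative differentiation theorem for monotone maps whose dependence on the conditioning is polylogarithmic. The whole sequence of iterates also converges on every solvable continuous monotone problem.

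*Mathematics subject classification:* 65H10, 65Y20, 90C33.
*Key words:* Mixed complementarity problems, Newton-type methods, Global convergence, Superlinear convergence, Smoothed complexity.

## 1. Introduction

Let $X=[l,u]\subseteq R^n$ be a box with $l_i<u_i$, and let $F:X\to R^n$ be continuous and monotone. Given $q\in R^n$, the mixed complementarity problem asks for $x^*\in X$ such that

$$(x-x^*)^\top (F(x^*)-q)\ge 0,\qquad \forall x\in X. \tag{1}$$

It includes monotone equations and nonlinear complementarity problems. It also includes convex minimization with bounds, where $q$ is a linear term in the objective.

Building on Solodov and Svaiter [17] and Kanzow [11], Han [8] gave a method for (1) that stays feasible, solves only reduced linear systems, and converges as a whole sequence without regularity assumptions. Its superlinear convergence requires strict complementarity and a positive definite, Hölder continuous Jacobian. Even under these assumptions, the analysis does not say when the fast phase begins.

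Explicit answers are known for smooth problems with a modulus of strong monotonicity $\alpha>0$. For minimization, Rodomanov and Nesterov [15] proved a local rate of the form $(n\ln(L/\alpha)/k)^{k/2}$ for BFGS. For equations, Jiang and Mokhtari [9] obtained a global rate of the form $(ML^2/(\alpha^2k))^{k/2}$, where $M$ involves $n$ and the Lipschitz constant of the Jacobian. Their fast phase thus begins after a number of steps polynomial in the condition number. Cutting plane methods [1, 13] depend only logarithmically on the conditioning, but their bounds charge a polynomial in $n$ for every digit of accuracy.

Smoothed analysis [18] replaces regularity assumptions by a random perturbation of the data. For zero-sum games with matrices perturbed by noise of size $\sigma$, Anagnostides and Sandholm [2] proved a bound $\mathrm{poly}(n,1/\sigma)\log(1/\epsilon)$ for gradient methods. Cortild and Cartis [4] showed for several methods that perturbed degenerate problems enjoy the guarantees of nondegenerate ones. Novak, Ritter and Woźniakowski [14] determined the average cost of finding zeros of smooth functions of one variable.

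We perturb only $q$. The map $F$ may be chosen adversarially before $q$ is drawn.

**Assumption A.** The sides of $X$ have length at most 1. The map $F$ is monotone and $L$-Lipschitz on $X$, with $L\ge1$. The vector $q$ is uniformly distributed in an axis-parallel cube of side 1, in any position.

A box with sides at most $R$ and a perturbation of side $\sigma$ reduce to this case by scaling, with $L$ replaced by $\max\{1,LR/\sigma\}$. We construct a randomized method, with an input parameter $\lambda_0$, and prove the following.

a). It evaluates $F$ only in $X$. On every solvable continuous monotone problem, the whole sequence of iterates converges to a solution (Theorem 4.1).

b). Under Assumption A, a choice $\lambda_0=O(n\log(2nL)+\log(1/\delta))$ gives, with probability $1-\delta$, an error at most $((\lambda_0+\log N)^c/N)^{N/2}$ after $N$ evaluations, for all $N$. Here $c$ is an absolute constant (Theorem 5.5).

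c). In the same setting, accuracy $\epsilon$ costs at most $\lambda_0^{O(1)}+3\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ evaluations (Corollary 5.6). The dimension and the conditioning therefore enter only an additive term, which is polynomial in $n$ and $\log(LR/\sigma)$.

d). If $L\ge(100n)^2$ and $\rho=N/(n\ln L)\ge1$, every method has, on some instance of Assumption A, an error at least $(C\rho\ln^4(e\rho))^{-N/2}$ with probability $3/4$ (Theorem 6.1).

For such $L$ and fixed $\delta$, the superlinear phase can thus be made to begin after $(n\ln L)^{O(1)}$ evaluations, and no method can guarantee it before order $n\ln L$. Our exponent $c$ is large. The result determines complexity up to this polynomial gap, and we make no claim of practical efficiency.

The proof rests on the idea, going back to Dorronsoro [5], that a Lipschitz map is nearly affine at most scales. That theory measures the deviation relative to $L$. Newton's method needs it to be small relative to the Jacobian itself, which may be exponentially ill-conditioned. We measure the deviation in the metric of the averaged symmetric Jacobian and count the bad scales with a log-determinant potential, of the kind Byrd and Nocedal [3] used for BFGS. The skew part of the Jacobian is controlled by a finite-difference analogue of Korn's inequality.

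We write $F_q=F-q$, $\|h\|_M^2=h^\top Mh$ and $\log=\log_2$. The projection onto $X$ is $[\cdot]^+$, the unit vectors are $\mathbf e_i$, and $B_s$ is the ball of radius $s$ about the origin. A dyadic cube of level $j$ is half-open and has side $2^{-j}$. Arithmetic is exact.

## 2. Preliminaries

Define the residual and the normal map by

$$e(x)=x-[x-F_q(x)]^+,\qquad H(z)=F([z]^+)+z-[z]^+ .$$

A point $x$ solves (1) if and only if $e(x)=0$. This holds if and only if $x=[z]^+$ with $H(z)=q$, and then $z=x-F_q(x)$; see [6]. If $F$ is strongly monotone, the solution is unique and Lipschitz in $q$, so $H$ is a homeomorphism of $R^n$. By monotonicity, every solution satisfies

$$F_q(x)^\top(x-x^*)\ge0,\qquad \forall x\in X. \tag{2}$$

**Definition 2.1.** *Let $F$ be $L$-Lipschitz and $\kappa\ge3L\ge3$. We call $q$ $\kappa$-regular if there is $z^*$ with $H(z^*)=q$ such that, with $x^*=[z^*]^+$,*

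*(R1) $\|x-x^*\|\le\kappa\|e(x)\|$ for all $x\in X$;*

*(R2) $|z_i^*-l_i|>1/\kappa$ and $|z_i^*-u_i|>1/\kappa$ for all $i$.*

In this case $x^*$ is the only solution. Moreover $e(x)$ and $x-F_q(x)$ are $\kappa$-Lipschitz in $x$, so $\|e(x)\|\le\kappa\|x-x^*\|$.

The next lemma is a quantitative relative of the almost everywhere differentiability of monotone operators [12]. Its exponential constant is harmless, because only $\log\kappa$ will enter our bounds.

**Lemma 2.2.** *Let Assumption A hold and let $\kappa\ge K:=(10nL)^{3n}$. In the relative interior of each face of $X$ of dimension $d\ge1$, fix a set of $d$-dimensional measure at most $1/\kappa$. With probability at least $1-K/\kappa$, the vector $q$ is $\kappa$-regular and $x^*$ lies in none of these sets.*

*Proof.* The map $H$ is $2L$-Lipschitz, so it multiplies volumes by at most $(2L)^n$. Let $Z$ be the preimage under $H$ of the $3\sqrt n$-neighbourhood of the cube containing $q$. Since $z=H(z)+[z]^+-F([z]^+)$, the set $Z$ lies in a cube of side $a=9L\sqrt n$. The points of $Z$ that violate (R2), or project into one of the fixed sets, have volume at most $(4n+3^n)a^n/\kappa$. Their image has volume at most $(14La)^n/\kappa$.

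Put $\gamma=\kappa/(3L)$. Call a point $q$ of the cube exceptional if there are $z^*,z$ with $H(z^*)=q$ and

$$\rho:=\|[z]^+-[z^*]^+\|/\gamma>\|H(z)-q\| .$$

Then $0<\rho\le\sqrt n$. For $\epsilon=\rho/(2\sqrt n)$, the map $H_\epsilon=H+\epsilon[\cdot]^+$ is a homeomorphism, being the normal map of $F+\epsilon I$. The preimage of the segment from $H_\epsilon(z^*)$ to $H_\epsilon(z)$ is a path from $z^*$ to $z$. On this path $\|H-q\|\le\rho+2\epsilon\sqrt n=2\rho$.

Since $\|z-z^*\|\ge\gamma\rho$, the path contains at least $\gamma$ points at mutual distances at least $\rho/L$. The open balls of radius $\rho/(2L)$ about them are disjoint, and $H$ maps them into $q+B_{3\rho}$. Hence

$$\mathrm{vol}\,H^{-1}(q+B_{3\rho})\ge\gamma(6L)^{-n}\,\mathrm{vol}\,B_{3\rho}.$$

By Vitali's covering lemma, the exceptional points are covered by the fivefold dilates of a disjoint family of such balls. Their outer measure is therefore at most $(30La)^n/\gamma$. The two volume bounds add up to at most $K/\kappa$.

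Finally, let $q$ be non-exceptional, let $x\in X$, and put $z=x-F_q(x)$. Then $[z]^+=x-e(x)$ and $H(z)-q=F([z]^+)-F(x)+e(x)$. Thus $\|x-x^*\|\le(1+2L\gamma)\|e(x)\|$, which gives (R1). ∎

We also need a form of the John–Nirenberg argument [10].

**Lemma 2.3.** *Let $\chi_j$, $j_0\le j\le j_1$, be $\{0,1\}$-valued functions on a dyadic cube $Q$ of level $j_0$, with $\chi_j$ constant on the cubes of level $j+J$. Suppose that, for every $j$, the mean of $\sum_{i\ge j}\chi_i$ over each subcube of level $j$ is at most $K_1$. Put $U=\lceil2K_1\rceil+J$. Then, for each integer $t\ge1$, we have $\sum_j\chi_j\ge tU$ on at most a fraction $2^{-t}$ of $Q$.*

*Proof.* The case $t=1$ is Markov's inequality. The set on which the partial sums first reach $tU$ at index $j$ is a union of cubes of level $j+J$. To reach $(t+1)U$ on such a cube, one needs $\sum_{i\ge j+J}\chi_i\ge U-J+1>2K_1$. This happens on at most half of the cube. ∎

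## 3. The Algorithm

Each iteration first localizes the solution by the ellipsoid method. The cuts are made after an extragradient step, as in [1].

**Procedure 3.1.** *Cut$(x,r,t)$, with parameters $\lambda$ and $\kappa=2^\lambda$.*

Run the central-cut ellipsoid method from the ball $x+B_{2r}$. At a center $y$, put $p=[y]^+$ and $\beta=1/(2\kappa)$.

- If $\|y-p\|>t$, set $v=y-p$.
- Otherwise compute $\bar p=[p-\beta F_q(p)]^+$. If $\|p-\bar p\|\le6t$, return $p$. If not, set $v=p-\bar p-\beta(F(p)-F(\bar p))$.

Keep the half-space $\{w:v^\top(w-y)\le0\}$. Give up if $v=0$, or after $50n^2\lambda$ cuts.

**Algorithm 3.2.**

**Step 0** *(Initialization)* Choose $x^1\in X$ and an integer $\lambda_0\ge\max\{n,2^{10}\}$. Set $\Delta=2n$ and $k=1$.

**Step 1** *(Localization)* If $e(x^k)=0$, stop. Set

$$\nu=\lfloor\log k\rfloor,\quad \lambda=\lambda_0+\nu,\quad \kappa=2^\lambda,\quad \mu=\kappa^{-5},\quad b=\lfloor\nu/2-24\log\lambda\rfloor,\quad \eta=2^{-b},$$

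$$r=\min\{n,\kappa\|e(x^k)\|\},\qquad j=\lceil\log(1/r)\rceil+3\lambda,\qquad s_0=2^{-j}\kappa^{-6}.$$

Compute $\tilde x=\mathrm{Cut}(x^k,r,2^{-j}\kappa^{-11})$. If the procedure gives up, set $w^k=x^k$ and go to Step 6.

**Step 2** *(Active set)* Put $\tilde z=\tilde x-F_q(\tilde x)$, $\mathcal I=\{i:l_i<\tilde z_i<u_i\}$ and $d=|\mathcal I|$. For $y\in R^d$, let $x(y)$ be the projection onto $X$ of the vector equal to $y$ on $\mathcal I$ and to $\tilde z$ elsewhere. Define

$$f(y)=F_q(x(y))_{\mathcal I},\qquad \omega(y,h)=h^\top(f(y+h)-f(y))+\mu\|h\|^2. \tag{3}$$

If $d=0$, set $x'=[\tilde z]^+$ and go to Step 5. Otherwise, if $b<1$, set $x'=\tilde x$ and go to Step 5.

**Step 3** *(Metric)* Let $Q$ be the dyadic cube of level $j$ containing $\tilde x_{\mathcal I}$. Start from $\Lambda=2\kappa I$ and repeat the following $\lambda$ times. With $P=\Lambda^{-1/2}$, form the symmetric matrix $W$ with entries

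$$W_{ii'}=\frac{\omega(y,s_0P(\mathbf e_i+\mathbf e_{i'}))-\omega(y',s_0P(\mathbf e_i-\mathbf e_{i'}))}{4s_0^2},\qquad i\le i',$$

drawing $y,y'$ uniformly from $Q$, afresh for each entry. Replace $\Lambda$ by $\Lambda^{1/2}(W+I/(4\lambda))\Lambda^{1/2}$.

**Step 4** *(Newton steps)* Put $P=\Lambda^{-1/2}$. A *random point around $y$ at scale $s$* is $y+(1-2/\lambda)sP\xi$, with $\xi$ drawn uniformly from $B_1$. Draw such a point $p$ around $y^0=\tilde x_{\mathcal I}$ at scale $s_0$. Define the matrix $G$ by

$$Gh_i=f(p+h_i)-f(p),\qquad h_i=s_0P\mathbf e_i/\lambda,\quad i=1,\dots,d.$$

For $i=0,\dots,\lambda^4-1$, draw $p^i$ around $y^i$ at scale $s_i=\eta^is_0$ and solve

$$G(y^{i+1}-p^i)=-f(p^i). \tag{4}$$

Set $x'=x(y^{\lambda^4})$. If some $\Lambda$ is not positive definite, or $G$ is singular, set $x'=\tilde x$ instead.

**Step 5** *(Acceptance)* Let $\hat x$ be whichever of $\tilde x,x'$ has the smaller residual norm. If $\|\hat x-x^k\|\le\Delta$, set $w^k=\hat x$ and halve $\Delta$. Otherwise set $w^k=x^k$.

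**Step 6** *(Projection)* Put $S^k=-e(w^k)$. If $S^k=0$, set $x^{k+1}=w^k$. Otherwise let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$-F_q(w^k+tS^k)^\top S^k\ge\tfrac12\|S^k\|^2. \tag{5}$$

Put $z^k=w^k+t_kS^k$ and $v^k=F_q(z^k)$, and set

$$x^{k+1}=\Big[w^k-\frac{(v^k)^\top(w^k-z^k)}{\|v^k\|^2}\,v^k\Big]^+ .$$

Increase $k$ and return to Step 1.

Step 6 is the safeguard of [8, 17]. Step 4 reuses one finite-difference matrix for many steps, as in Shamanskii's method [16]. Each of these steps costs one evaluation and one linear system of reduced dimension. The random displacements keep the method away from small sets on which $F$ is irregular, and Step 3 finds the shape they must have.

If $F$ is $L$-Lipschitz and $\kappa\ge 8L\ge 8$, the line search needs at most $\lambda$ trials. An iteration then uses at most

$$\lambda^4+110\lambda^3 \tag{6}$$

evaluations.

**Lemma 3.3.** *Let $F$ be monotone and $L$-Lipschitz, and let $q$ be $\kappa$-regular. If $\|x-x^*\|\le r$ and $1\le r/t\le2\kappa^{14}$, then Cut$(x,r,t)$ returns a point $p$ with $\|p-x^*\|\le12\kappa^2t$.*

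*Proof.* We show that every cut satisfies $v^\top(y-x^*)\ge t\|v\|$, so that it keeps the ball $x^*+B_t$. For $v=y-p$ this follows from $v^\top(p-x^*)\ge0$.

In the other case, write $v=\beta F_q(\bar p)+(p-\beta F_q(p)-\bar p)$. The second term is normal to $X$ at $\bar p$, so (2) gives $v^\top(\bar p-x^*)\ge0$. The Lipschitz bound gives $v^\top(p-\bar p)\ge\frac12\|p-\bar p\|^2$ and $\|v\|\le\frac32\|p-\bar p\|$. Hence $v\ne0$ and $v^\top(p-x^*)\ge2t\|v\|$. Now use $\|y-p\|\le t$.

A central cut multiplies the volume by at most $e^{-1/(2n+2)}$ [7]. Since $(t/2r)^n\ge e^{-10n\lambda}$, the procedure returns before its limit. For the returned point, a componentwise comparison gives $\|e(p)\|\le\|p-\bar p\|/\beta\le12\kappa t$. Apply (R1). ∎

## 4. Global Convergence

Here $X$ may be unbounded and $q$ is arbitrary. The argument is that of [8, 17], with summable perturbations.

**Theorem 4.1.** *Let $F$ be continuous and monotone, and suppose that (1) has a solution. Then Algorithm 3.2 is well defined and evaluates $F$ only in $X$. For every outcome of its random choices, it stops at a solution or $\{x^k\}$ converges to one.*

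*Proof.* Feasibility holds by construction, and Steps 1–5 are finite. The projection inequality gives $-F_q(w^k)^\top S^k\ge\|S^k\|^2$, so the line search is finite as well. For any solution $\bar x$, (2) and (5) give, when $S^k\neq0$,

$$\|x^{k+1}-\bar x\|^2\le\|w^k-\bar x\|^2-\frac{t_k^2\|S^k\|^4}{4\|v^k\|^2}. \tag{7}$$

Step 5 ensures $\sum_k\|w^k-x^k\|\le4n$. Hence $\|x^k-\bar x\|$ converges, all the sequences are bounded, and $t_k\|S^k\|^2\to0$.

Let $w$ be a cluster point of $\{w^k\}$ and put $S=-e(w)$. If $S\ne0$, then $t_k\to0$ along the corresponding subsequence. The failure of (5) at $2t_k$ then gives $-F_q(w)^\top S\le\frac12\|S\|^2$ in the limit, a contradiction. So $w$ is a solution. Taking $\bar x=w$ shows that $x^k\to w$. ∎

## 5. Rate of Convergence

We begin with two results on monotone maps that do not involve the algorithm. Fix integers $\lambda\ge2^{10}$ and $1\le d\le\lambda$, and put

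$$\kappa=2^\lambda,\quad \mu=\kappa^{-5},\quad J=\lambda^5,\quad \theta=\lambda^{-6}.$$

Fix also a tolerance $\tau\in[\kappa^{-1/2},\lambda^{-10}]$. Let $f:R^d\to R^d$ be monotone and $\kappa$-Lipschitz on an open box $\Omega$ with sides at most 1, and define $\omega$ as in (3). Let $\Omega^\circ$ be the union of the dyadic cubes of level $2\lambda$ contained in $\Omega$.

For $y\in\Omega^\circ$ and $j\ge2\lambda$, let $Q_j(y)$ be the dyadic cube of level $j$ containing $y$. Let $M_j(y)$ be the mean over $Q_j(y)$ of

$$\mathcal M=\tfrac12(f'+f'^\top)+\mu I ,$$

which exists almost everywhere. Then $\mu I\preceq M_j\preceq2\kappa I$.

To a level $j$ we attach the scales and reference points

$$s_0=2^{-j}\kappa^{-6},\qquad s_*=2^{-J/2}s_0,\qquad \mathcal S=\{2^{-i}s_0:\ i=0,\dots,\lfloor J/2\rfloor\},$$

$$\mathcal P=\{0\}\cup\{\pm s\mathbf e_i:\ s\in\mathcal S,\ 1\le i\le d\}.$$

For a cube $Q$ of level $j$, let $Q^-$ be the half-open cube obtained by removing a boundary layer of width $2^{-j}\kappa^{-3}$.

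**Definition 5.1.** *Let $y^*\in\Omega^\circ$, $Q=Q_j(y^*)$, $M=M_j(y^*)$ and $T=M^{-1/2}$. Call $(y,h)$ accurate if*

$$\big|\omega(y,h)-\|h\|_M^2\big|\le\tau(\|h\|_M^2+s_*^2).$$

*Call $(w,p)$ rigid if $(y^*+Tp,\,T(w-p))$ is accurate. The level $j$ is flat at $y^*$ if the following hold.*

*(F1) $y^*\in Q^-$.*

*(F2) For each $h$ with $\|h\|_M\le2s_0$, the pair $(y,h)$ is accurate for all $y\in Q$ outside a fraction $2\theta$.*

*(F3) All pairs in $\mathcal P$ are rigid. For each $s\in\mathcal S$, all $w\in B_s$ outside a fraction $\theta$ are rigid with every $p\in\mathcal P$.*

Flatness is unchanged when a constant is added to $f$.

**Theorem 5.2.** *For all $y^*\in\Omega^\circ$ outside a set of measure $1/\kappa$, at most $\lambda^{27}/\tau^2$ of the levels $j\in[2\lambda,\kappa^2]$ fail to be flat at $y^*$.*

*Proof.* *(i) The potential.* On a cube $Q$ of level $j$, let $D_j$ be the mean of $\ln\det M_j-\ln\det M_{j+J}$. Put $\psi(\zeta)=\zeta-1-\ln\zeta\ge0$. The mean of $M_{j+J}$ over $Q$ is $M=M_j$. Therefore $D_j$ is the mean of $\sum_i\psi(\zeta_i)$, where the $\zeta_i$ are the eigenvalues of $M^{-1}M_{j+J}$. In particular $D_j\ge0$. Telescoping gives

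$$\operatorname{mean}_Q\sum_{i\ge j}D_i\le Jd\ln(2\kappa/\mu)\le5\lambda^7. \tag{8}$$

*(ii) Averages along segments.* Put $\rho=2^{-j-J}$ and $\mathcal C=[0,\kappa^7\rho]^d$. For $h\ne0$, let $Y(y,h)$ be the mean, over $t\in[0,1]$ and $v\in\mathcal C$, of

$$h^\top M_{j+J}(y+th+v)\,h\,/\,\|h\|_M^2 .$$

Call $(y,h)$ *tame* if $h=0$ or $|Y(y,h)-1|\le\tau/2$.

Fix $g,h$ with $\|g\|_M,\|h\|_M\le2s_0$. Since $\|T\|\le\kappa^{5/2}$, all the points $y+g+th+v$ with $y\in Q^-$ lie in $Q$. The quotient above lies between the extreme $\zeta_i$, so its $\psi$-value is at most $\sum_i\psi(\zeta_i)$. Jensen's inequality and translation invariance give

$$\int_{Q^-}\psi(Y(y+g,h))\,dy\le D_j\,\mathrm{vol}\,Q.$$

Also $\psi(Y)\ge\tau^2/16$ whenever $|Y-1|>\tau/2$. Hence

$$\mathrm{vol}\{y\in Q^-:\ (y+g,h)\text{ is not tame}\}\le16D_j\tau^{-2}\,\mathrm{vol}\,Q. \tag{9}$$

*(iii) Tame pairs are accurate.* Let $(y,h)$ be one of these tame pairs and let $\|y'-y\|_\infty\le\rho$. We claim that $(y',h)$ is accurate.

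The mean of $\omega(y+v,h)$ over $v\in\mathcal C$ equals the mean of $h^\top\mathcal M(y+th+v)h$ over $t$ and $v$. Whole cubes of level $j+J$ cover all but a fraction $2d\kappa^{-7}$ of any translate of $\mathcal C$. Replacing $\mathcal M$ by $M_{j+J}$ therefore changes this mean by at most

$$4d\kappa^{-6}\|h\|^2\le4d\kappa^{-1}\|h\|_M^2\le\tfrac\tau4\|h\|_M^2 .$$

The Lipschitz bound on $f$ gives, for $v\in\mathcal C$,

$$|\omega(y',h)-\omega(y+v,h)|\le4\sqrt d\,\kappa^8\rho\|h\|\le\kappa^{11}\rho\|h\|_M\le\tfrac\tau4(\|h\|_M^2+s_*^2).$$

Here we used $\kappa^{11}\rho=\kappa^{17}2^{-J/2}s_*\le\tau s_*/2$. These two errors and tameness prove the claim.

*(iv) Counting.* For $y\in Q^-$, let $\Gamma(y)$ be the sum of the following terms:

- for each $(w,p)\in\mathcal P^2$, the indicator that $(y+Tp,T(w-p))$ is not tame;
- for each $s\in\mathcal S$ and $p\in\mathcal P$, the fraction of $w\in B_s$ for which that pair is not tame.

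As $|\mathcal P|\le2\lambda^6$, there are fewer than $5\lambda^{12}$ terms. Call $y$ *good* if $y\in Q^-$, $\Gamma(y)\le\theta$ and $16D_j/\tau^2\le\theta$. By (9) and Markov's inequality, the fraction of $Q$ that is not good is at most

$$2d\kappa^{-3}+80\lambda^{18}D_j/\tau^2 .$$

Let $\chi_j$ be the indicator of the union of the cubes of level $j+J$ that contain no good point. If $\chi_j(y^*)=0$, then $j$ is flat at $y^*$. Indeed, (F1) holds because $Q^-$ is a union of cubes of level $j+J$. Property (F2) follows from (9) with $g=0$ and from (iii). Property (F3) follows by applying (iii) to a good point in $Q_{j+J}(y^*)$.

By (8), the functions $\chi_j$, $2\lambda\le j\le\kappa^2$, satisfy the hypothesis of Lemma 2.3 with $K_1=401\lambda^{25}/\tau^2$. Apply that lemma with $t=\lambda$ in each cube of level $2\lambda$. Since $\lambda(2K_1+J+1)\le\lambda^{27}/\tau^2$, the theorem follows. ∎

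Flatness concerns only the symmetric part of the Jacobian. We now show that it yields a full affine model, with a well-bounded inverse.

**Lemma 5.3.** *Let $j$ be flat at $y^*$. Suppose that $f(y^*)=0$ and that $\|y-y^*\|\le\kappa\|f(y)\|$ on $Q_j(y^*)$. Put $\varphi(w)=Tf(y^*+Tw)$. There is a matrix $A$ with $\|A^{-1}\|\le2$ such that, for each $s\in\mathcal S$,*

$$\|\varphi(w)-Aw\|\le\lambda^7\tau s \tag{10}$$

*for all $w\in B_s$ outside a fraction $\theta$.*

*Proof.* Put $g(w)=\varphi(w)+\mu T^2w-w$. Then $g(0)=0$, and rigidity of $(w,p)$ means

$$|(w-p)^\top(g(w)-g(p))|\le\tau(\|w-p\|^2+s_*^2).$$

Let $U_s$ be the matrix whose $i$-th row is $-g(s\mathbf e_i)^\top/s$. Suppose that $w\in B_s$ is rigid with every point of $\mathcal P$. For $p=s\mathbf e_i$ we have

$$p^\top g(w)+w^\top g(p)=w^\top g(w)+p^\top g(p)-(w-p)^\top(g(w)-g(p)).$$

The right side is at most $9\tau s^2$ in absolute value. Thus

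$$\|g(w)-U_sw\|_\infty\le9\tau s. \tag{11}$$

Taking $w=s\mathbf e_i$ shows that the entries of $U_s+U_s^\top$ are at most $9\tau$ in absolute value. If $s/2\in\mathcal S$, taking $w=s\mathbf e_i/2$ bounds those of $U_{s/2}^\top+U_s$ by $18\tau$. The entries of $U_{s/2}-U_s$ are therefore bounded by $27\tau$.

Let $V$ be the skew-symmetric part of $U_{s_0}$. The entries of $U_s-V$ are then bounded by $14J\tau$ for every $s\in\mathcal S$. Define

$$A=I+V-\mu T^2,\qquad E(w)=\varphi(w)-Aw=g(w)-Vw .$$

By (11), $\|E(w)\|\le(9\sqrt d+14dJ)\tau s\le\lambda^7\tau s$. With (F3), this proves (10). It also shows that (10) holds at the points $\pm s\mathbf e_i$.

To bound $A^{-1}$ we need an estimate in every direction, and this comes from monotonicity. Let $s=s_0$. The map $v(w)=E(w)+w=\varphi(w)+\mu T^2w-Vw$ is monotone on $B_s$, and $\|v(\pm s\mathbf e_i)\|\le2s$. Let $\|w\|=s/(2\sqrt d)$, and choose $p=\pm s\mathbf e_i$ with $p^\top v(w)=s\|v(w)\|_\infty$. Then

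$$\tfrac s2\|v(w)\|_\infty\le v(w)^\top(p-w)\le v(p)^\top(p-w)\le3s^2 .$$

Hence $\|E(w)\|\le13d\|w\|$. The assumed error bound now gives

$$\|\mu T^2w\|\le\sqrt\mu\,\|Tw\|\le\sqrt\mu\,\kappa\sqrt{2\kappa}\,\|\varphi(w)\|\le\tfrac2\kappa\big(\|Aw\|+13d\|w\|\big).$$

Since $V$ is skew, $\|w\|\le\|(I+V)w\|\le\|Aw\|+\|\mu T^2w\|$. It follows that $\|Aw\|\ge\|w\|/2$. ∎

We return to the algorithm, and write $\epsilon_k=\|x^k-x^*\|$. Let $\mathcal I_*=\{i:l_i<x_i^*<u_i\}$ and $y^*=x^*_{\mathcal I_*}$. Flatness will refer to the restriction of $F_{\mathcal I_*}$ to the face containing $x^*$ in its relative interior, with tolerance $\tau=\lambda^{-10}\eta$. When $b\ge1$, this tolerance is admissible, and

$$\tau^2\ge\lambda^{28}2^{-\nu}. \tag{12}$$

**Lemma 5.4.** *Let $X$ and $F$ be as in Assumption A, and let $q$ be $\kappa$-regular for the value of $\kappa$ at iteration $k$.*

*a). We have $\mathcal I=\mathcal I_*$ and $\|\hat x-x^*\|\le\kappa^{-7}\epsilon_k$.*

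*b). Suppose that $b\ge1$, and that $d=0$ or $j$ is flat at $y^*$. Then, with conditional probability at least $1-1/(2\lambda)$ given $q$ and the earlier iterations,*

$$\|\hat x-x^*\|\le\eta^{\lambda^4}\epsilon_k. \tag{13}$$

*Proof.* We have $\epsilon_k\le r\le\kappa^2\epsilon_k$, and hence $2^{-j}\le\epsilon_k/\kappa$. Lemma 3.3 gives

$$\|\tilde x-x^*\|\le2^{-j}\kappa^{-8}=s_0\kappa^{-2}.$$

By (R2), the point $\tilde z$ identifies $\mathcal I_*$ and the active bounds. By (R1) and the choice of $\hat x$,

$$\|\hat x-x^*\|\le\kappa^2\min\{\|\tilde x-x^*\|,\|x'-x^*\|\}. \tag{14}$$

This proves a). If $d=0$, then $x'=x^*$ and b) is trivial.

Let $d\ge1$. Since $2^{-j}\le n\kappa^{-3}$, we have $j\ge2\lambda$, and $Q_j(y^*)$ has diameter at most $\kappa^{-2}$. By (R2), $y^*\in\Omega^\circ$, and the active components of $e(x(y))$ vanish for $y\in Q_j(y^*)$. The other components are bounded in absolute value by those of $f(y)$. So (R1) supplies the hypothesis of Lemma 5.3. By (F1), the cube $Q$ of Step 3 is $Q_j(y^*)$.

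*Step 3.* Suppose that $\Lambda\succeq M$, as is true initially. The directions used in the next round then satisfy $\|h\|_M\le2s_0$. By (F2), each sampled pair is accurate with probability at least $1-2\theta$. If all are accurate, the entries of $W-PMP$ are bounded by $2\tau$, so $\|W-PMP\|\le1/(4\lambda)$. The new matrix $\Lambda^+$ then satisfies

$$M\preceq\Lambda^+\preceq M+\Lambda/(2\lambda).$$

Initially $\Lambda\preceq2\kappa^6M$. After $\lambda$ rounds we therefore have $M\preceq\Lambda\preceq(1+1/\lambda)M$, except with probability $4\lambda^3\theta$.

*Step 4.* Use the coordinates $w=M^{1/2}(y-y^*)$. The singular values of $O=M^{1/2}P$ lie in $[(1+1/\lambda)^{-1/2},1]$. Consider a random point at scale $s\in\mathcal S$ whose center has $\|w\|\le2s/\lambda$. It is uniform on a subset of $B_s$ of relative volume at least

$$(1-2/\lambda)^d(1+1/\lambda)^{-d/2}\ge1/13.$$

It thus satisfies (10), except with probability $13\theta$.

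The point $y^0$ has $\|w\|\le s_0/\lambda$. So the preceding estimate applies to $p$ and to each $p+h_i$. Put $\tau'=\lambda^7\tau=\eta\lambda^{-3}$ and $\hat G=TGT$. If these $d+1$ points satisfy (10), then $\|(\hat G-A)O\mathbf e_i\|\le2\lambda\tau'$ for all $i$. Consequently

$$\|\hat G-A\|\le3\lambda^{3/2}\tau'\le\tfrac14,\qquad \|\hat G^{-1}\|\le4 .$$

All the scales $s_i$ belong to $\mathcal S$, because $b\lambda^4\le J/2$. Suppose that $y^i$ has $\|w\|\le s_i/\lambda$, and that the coordinate vector $w$ of $p^i$ satisfies (10). By (4), the point $y^{i+1}$ has coordinates

$$w^+=w-\hat G^{-1}\varphi(w)=\hat G^{-1}\big((\hat G-A)w-E(w)\big).$$

Therefore $\|w^+\|\le4(3\lambda^{3/2}+1)\tau's_i\le s_{i+1}/\lambda$.

By induction, $\|x'-x^*\|\le\kappa^{5/2}\eta^{\lambda^4}s_0$, and (14) gives (13). The total probability of failure is at most $4\lambda^3\theta+13\theta(\lambda^4+\lambda+1)\le1/(2\lambda)$. ∎

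We can now prove the main result.

**Theorem 5.5.** *Let Assumption A hold, let $0<\delta<1$, and choose*

$$\lambda_0\ge\max\{2^{10},\ 3n\log(10nL)+\log(4/\delta)\}.$$

*With probability at least $1-\delta$ over $q$ and the choices of the algorithm, the solution $x^*$ is unique and the following holds for every $N\ge1$. The last iterate $x^k$ available after $N$ evaluations of $F$ satisfies*

$$\|x^k-x^*\|\le\Big(\frac{(\lambda_0+\log N)^{c}}{N}\Big)^{N/2}.$$

*Here $c$ is an absolute constant, and one may take $c=66$.*

*Proof.* Call the $2^\nu$ iterations with a given $\nu$ an *epoch*. The parameters $\lambda,\kappa,b,\tau$ are constant within an epoch. For each epoch, apply Lemma 2.2 with the exceptional sets that Theorem 5.2 gives on the faces of $X$, or with empty sets if $b<1$. These sets do not depend on $q$. The conclusions hold in all epochs, except with probability $2K2^{-\lambda_0}\le\delta/2$. Fix such a $q$.

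Every candidate $\hat x$ is accepted. To see this, suppose that $\epsilon_k\le\Delta/2$, as is true initially. Lemma 5.4 a) gives $\|\hat x-x^k\|\le\Delta$. By (7), $\epsilon_{k+1}\le\|\hat x-x^*\|\le\kappa^{-7}\epsilon_k$, so the inequality persists after $\Delta$ is halved. Within an epoch, $r$ decreases by a factor of at least $\kappa^5$ at each iteration. No level $j$ is therefore used twice in one epoch.

Call an iteration *lost* if $b\ge1$, $j\le\kappa^2$ and (13) fails. By Theorem 5.2 and (12), at most $2^\nu/\lambda$ iterations of an epoch use a non-flat level $j\le\kappa^2$. Let $Z$ count the other lost iterations of that epoch. Lemma 5.4 b) gives

$$\mathbb E\,2^Z\le(1+1/(2\lambda))^{2^\nu}\le2^{2^\nu/\lambda}.$$

Thus $Z\le2^\nu/\lambda+\lambda$, except with probability $2^{-\lambda}$. Outside a further event of probability $\delta/2$, every epoch has at most $2^{\nu+1}/\lambda+\lambda$ lost iterations.

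Let $g_i=\lambda^4\max\{b,0\}$, evaluated at iteration $i$, and note that $g_i\le\lambda^5/2$. We claim that

$$\epsilon_k\le\sqrt n\,2^{-\Sigma_k},\qquad \Sigma_k=\sum_{i<k,\ i\text{ not lost}}g_i .$$

This follows by induction from (13) and the decrease of $\epsilon_i$, except at an iteration $i$ with $j>\kappa^2$. At such an iteration, $\epsilon_{i+1}\le r\le2^{3\lambda+1-j}\le2^{-\kappa^2/2}$, whereas $g_1+\dots+g_i\le\kappa\lambda^5/2\le\kappa^2/2$. So the claim holds there too.

Now let $\nu$ and $\lambda$ refer to iteration $k$, and put $\bar b=\nu/2-24\log\lambda-1\le\lambda/2$. By (6), $N\le k\lambda^4(1+110/\lambda)$. Hence

$$\bar b\ge\tfrac12(\log N-52\log\lambda)-2. \tag{15}$$

If $\bar b<10$, then $N<\lambda^{65}$, and the assertion follows from $\epsilon_k\le\sqrt n$. Assume therefore that $\bar b\ge10$, which implies $k\ge\lambda^{48}$.

An iteration $i$ in epoch $\nu-t$ has $g_i\ge\lambda^4(\bar b-5t/2)$. The values of $t$ over all $i\le k$ add up to at most $2k$. Thus $\sum_{i\le k}g_i\ge k\lambda^4(\bar b-5)$. The lost iterations contribute at most $2k\lambda^4+\lambda^7$ to this sum, and $g_k\le\lambda^5$. Using (15), we obtain

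$$\Sigma_k\ge k\lambda^4(\bar b-8)\ge N(\bar b-63)\ge\frac N2\log\frac N{\lambda^{65}} .$$

Finally, $\sqrt n\le\lambda^{N/2}$ and $\lambda\le\lambda_0+\log N$. ∎

**Corollary 5.6.** *For each $\gamma>0$ there is $c_\gamma$ such that, on the event of Theorem 5.5, every accuracy $\epsilon\le e^{-3}$ is reached within*

$$\lambda_0^{c_\gamma}+(2+\gamma)\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}$$

*evaluations.*

*Proof.* Choose $\gamma'\in(0,1)$ with $(1+\gamma/2)(1-\gamma')^2\ge1$, and let $N$ be the integer part of the displayed number. If $c_\gamma$ is large enough, then $c\ln(\lambda_0+\log N)\le\gamma'\ln N$ and $\ln N\ge(1-\gamma')\ln\ln(1/\epsilon)$. The bound of Theorem 5.5 is then at most $\epsilon$. ∎

The same results hold if $q$ is Gaussian with identity covariance and $\lambda_0$ is increased by $n$. Indeed, Lemma 2.2 applies in each cube of the unit lattice, and the suprema of the Gaussian density over these cubes add up to at most $2^n$.

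## 6. A Lower Bound

We now allow any randomized method that knows $q$ and makes $N$ adaptive queries in $X$. A query returns $F(x)$ and its one-sided partial derivatives, taken from the right except at an upper bound. The method then outputs a point $\hat x$.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $L\ge(100n)^2$ and $\rho=N/(n\ln L)\ge1$. For every such method there is a strongly monotone $L$-Lipschitz map $F$ on $[0,1]^n$ such that, for $q$ uniform in $[0,1]^n$,*

$$\|\hat x-x^*\|\ge\big(C\rho\ln^4(e\rho)\big)^{-N/2}$$

*with probability at least $3/4$.*

*Proof.* It suffices to prove the bound for a random $F$ independent of $q$. The notation in this proof is local. Put

$$\alpha=\frac1{3\sqrt\rho},\qquad \theta=\frac1{100\ln(e\rho)},\qquad m=1+\Big\lceil\frac{(1+50\theta)N}n\Big\rceil,\qquad Z=\lceil NL^3\rceil .$$

Let $B$ be the least even integer with $B\ge1/(\alpha\theta^2)$. Note that $m\alpha^2\le\frac29\ln L$.

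*The construction.* For $1\le i\le n$ and $0\le j\le m$, divide $[0,1]$ into cells of length $h_{i,j}$, where

$$h_{1,0}=1,\qquad h_{i,j+1}=h_{i,j}/B,\qquad h_{i+1,0}=h_{i,m}/Z .$$

The cells are half-open, except for the last one. Let $S_{i,0}$ be the identity. Suppose that $S_{i,j}$ is affine on each cell $I$ of level $j<m$, with slope $s_I$. Call $I$ *active* if $4/L\le s_I\le L/4$. On an active cell put

$$S_{i,j+1}(t)=S_{i,j}(t)+\alpha\,\xi_I\,s_I\operatorname{dist}(t,\partial I),$$

where the $\xi_I$ are independent and uniform on $[-1,1]$. On the other cells make no change.

Each $S_i=S_{i,m}$ is an increasing bijection of $[0,1]$ with slopes in $[2/L,L/2]$. With $x_0=0$, define

$$F_i(x)=S_i^{-1}(x_i)+x_{i-1}/L .$$

This map is $L$-Lipschitz and strongly monotone with modulus $1/L$.

Put $t_i=q_i-x_{i-1}^*/L$. Then $x_i^*=S_i(\max\{t_i,0\})$. Given the earlier coordinates, $t_i$ is uniform on an interval of length 1 and is independent of the variables defining $S_i$. All the $t_i$ lie in $[0,1]$, except with probability $n/L\le0.01$.

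Let $I_{i,j}$ be the cell of level $j$ containing $t_i$. The slopes $s_j$ along this chain form a positive martingale, and $e^{-j\alpha^2}/s_j$ is a supermartingale. By the maximal inequality, the chain meets an inactive cell with probability at most $4/L+4L^{-7/9}\le1/(100n)$. So all the cells $I_{i,j}$ are active, except with probability $0.01$. The events below are understood to be intersected with these two good events.

Put $u_{i,j}=\operatorname{dist}(t_i,\partial I_{i,j})/h_{i,j}$. For any $\zeta>0$, the event $u_{i,j}<\zeta$ has probability at most $2\zeta$.

Regard $\hat x$ as query $N+1$. Let $T_{i,j}$ be the index of the first query whose $i$-th coordinate lies in $S_i(I_{i,j})$, or $\infty$ if there is none. Condition on $q$, on the random choices of the method, and on all the $\xi$ except those attached to $I_{i,j}$ and its subcells in coordinate $i$. The remaining variables affect neither the interval $S_i(I_{i,j})$ nor the answers outside it. Hence $T_{i,j}$, and all queries up to and including that one, are determined by the conditioning.

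*A query rarely gains two levels.* Suppose that $T_{i,j+1}=T_{i,j}<\infty$. The $i$-th coordinate of that query is then within $\frac43s_jh_{i,j+1}$ of $S_{i,j+1}(t_i)$. Conditionally, this last point is uniform on an interval of length $2\alpha s_ju_{i,j}h_{i,j}$. The probability of such a tie is therefore at most

$$2\theta+\frac4{3\alpha B\theta}\le4\theta .$$

Consider the $n(m-1)\ge(1+50\theta)N$ pairs $(i,j)$ with $j\le m-2$. By Markov's inequality, there are fewer than $n(m-1)-N$ ties among them, except with probability $0.13$.

*The coordinates must be solved in order.* Use the same conditioning with $j=m-1$, and suppose that $u_{i,m-1}\ge1/(100n)$. Then $t_{i+1}$ is uniform on an interval of length at least $8\alpha h_{i,m-1}/(100nL^2)$.

The map $S_{i+1}$ sends each cell of level 0 onto itself. So a query in $S_{i+1}(I_{i+1,0})$ must have its $(i+1)$-th coordinate within $h_{i+1,0}$ of $t_{i+1}$. For each query up to $T_{i,m-1}$, this has probability at most $25nL^2/Z$. There are at most $N+1$ such queries. Summing over them and over $i$, we find that, except with probability $0.03$,

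$$T_{i+1,0}<\infty\quad\Longrightarrow\quad T_{i,m-1}<T_{i+1,0},\qquad 1\le i<n .$$

*Conclusion.* Outside the exceptional events, $T_{n,m}=\infty$. Otherwise

$$T_{1,0}\le\dots\le T_{1,m-1}<T_{2,0}\le\dots\le T_{n,m-1}\le N+1 .$$

This chain has at most $N$ strict increases, so it would contain at least $n(m-1)-N$ ties.

Thus $\hat x_n\notin S_n(I_{n,m})$. Except with a further probability $0.02$, we have $u_{n,m}\ge0.01$, and then

$$|\hat x_n-x_n^*|\ge\frac{h_{n,m}}{50L}\ge B^{-nm}Z^{-n}.$$

The exceptional probabilities add up to less than $1/4$. Finally, $B=O(\sqrt\rho\ln^2(e\rho))$ and $nm\le(1+50\theta)N+2n$. Since $N=\rho n\ln L$, each of $\theta N\ln B$, $n\ln B$ and $n\ln Z$ is $O(N)$. Hence $B^{-nm}Z^{-n}\ge B^{-N}e^{-O(N)}$, as required. ∎

In particular, after $N=\lceil n\ln L\rceil$ evaluations no method can guarantee more than a constant number of digits per evaluation. For fixed $n$ and $L$ as in the theorem, the exponent $N/2$ in Theorem 5.5 and the constant 2 in Corollary 5.6 cannot be improved.

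## 7. Conclusions

For a monotone Lipschitz problem on a bounded box, a random perturbation of the right-hand side can replace the usual local assumptions for superlinear convergence, with an explicit bound on the waiting time. The wait is polynomial in the dimension and in the logarithm of $LR/\sigma$. Feasibility and convergence of the whole sequence are retained.

Two questions remain open. The first is to close the polynomial gap between Theorems 5.5 and 6.1. The lower bound has essentially the form of the local BFGS estimate in [15], which suggests that $n\ln L$ is the true order of the waiting time. The second is to treat general convex feasible sets, where the reduction to a face is not available.
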